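# Choosing the behavior policy of Tree backup: a worst-case optimal rule, matching counterexamples and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree backup with linear function approximation can diverge. We determine how far this can be prevented by choosing the behavior policy. The answer depends on an explicit number $\kappa$, computed from $\gamma$, $\lambda$ and the set of action distributions that the target policy may use.

If $\kappa>0$, the behavior $\mu^*=\pi/\sqrt{\nu+\lambda^2\pi^2}$, where $\nu$ normalizes each state, makes Tree backup converge on every finite ergodic problem with nonsingular feature covariance. Its error is within a factor $1+6/\kappa$ of the best approximation. If $\kappa<0$, we construct a problem with one feature on which Tree backup with small, nonincreasing, nonsummable step sizes diverges along *every sequence of actions*. In variants of this problem, the solution of Gradient Tree backup is arbitrarily bad, or does not exist, under every stationary behavior. We do not treat $\kappa=0$.

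For $\lambda=1$ and target probabilities $(1-\varepsilon,\varepsilon)$, the longest safe horizon has order $\varepsilon^{-2/3}$, against $\varepsilon^{-1/2}$ on-policy. For fixed rational parameters with $\kappa<0$, deciding whether an acyclic problem with one feature can be stabilized is NP-complete for stationary behaviors and PSPACE-complete for history-dependent ones.

## 1 Tree backup with a chosen behavior policy

### 1.1 Definition

Consider a finite MDP with rewards $r(x,a)$, a target policy $\pi$, features $\phi(x,a)\in\mathbb R^d$, and parameters $\gamma\in(0,1)$, $\lambda\in[0,1]$. For a function $f$ of state-action pairs, write $f_t=f(x_t,a_t)$ and $\bar f_t=\sum_a\pi(a|x_t)f(x_t,a)$. Tree backup [3] with linear approximation is

$$
e_t=\lambda\gamma\pi(a_t|x_t)e_{t-1}+\phi_t,\qquad
\theta_{t+1}=\theta_t+\alpha_t\big(r_t+\gamma\theta_t^T\bar\phi_{t+1}-\theta_t^T\phi_t\big)e_t,
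$$

with $e_{-1}=0$. Under a stationary behavior policy $\mu$, its mean update is $A\theta+b$, where [1]

$$
\begin{aligned}
A&=\mathbb E[e_t(\gamma\bar\phi_{t+1}-\phi_t)^T]=\Phi^TD^\mu(I-\lambda\gamma P^{\mu\pi})^{-1}(\gamma P^\pi-I)\Phi,\\
b&=\mathbb E[r_te_t].
\end{aligned}
$$

Expectations are taken in the stationary regime, and $D^\mu$ is the diagonal matrix of stationary probabilities. The matrices $P^\pi$ and $P^{\mu\pi}$ weight the next action by $\pi$ and by $\mu\pi$. We put $M=\Phi^TD^\mu\Phi$.

Touati [1] observes that $A$ need not be negative definite, and introduces Gradient Tree backup to compute $\theta^*=-A^{-1}b$ when $A$ is nonsingular. Touati, Bacon, Precup and Vincent [2] give an example that diverges under one particular behavior. For TD($\lambda$) and Retrace [5], instability can always be removed by taking $\mu=\pi$ [4]. We ask the corresponding question:

*When can some behavior policy make Tree backup stable, and which one should be used?*

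Let $\mathcal P$ be a nonempty set of finite probability vectors. A **$\mathcal P$-problem** consists of a finite MDP, features, and a target policy with $\pi(\cdot|x)\in\mathcal P$ at every state, up to the order of the actions. For example, the $\varepsilon$-greedy policies on a fixed action set correspond to a single vector.

**Note:** Tree backup can be read as TD learning with an action-dependent bootstrapping parameter [6]. A counterexample of Yu, reported in [7], shows that a state-dependent parameter can destabilize even on-policy TD. Such a parameter can be imitated by giving states different numbers of identical actions, which leaves the behavior no real choice. Our question is to find the exact limit for a prescribed $\mathcal P$, when the behavior does have a choice. Kolter [8] stabilizes TD(0) by changing the sampling distribution in a feature-dependent way. The use of a quadratic storage function and a Riccati recursion below comes from dissipativity theory [9]. To our knowledge, the rule $\mu^*$, its worst-case optimality against all behaviors, and the hardness results are new.

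### 1.2 Derivation of the behavior policy

Fix $\theta$, and put $v=\Phi\theta$ and $s_t=\theta^Te_t$. Define the **gain** of step $t$ by

$$
g_t=\gamma s_{t-1}\bar v_t-s_tv_t .
$$

By stationarity, $\theta^TA\theta=\mathbb E[g_t]$.

Consider one state, with target probabilities $\pi_a$, values $v_a$ and incoming trace $s$. Let $H_\pi=\sum_a\pi_a^2$. Action $a$ produces the trace $s_a=\lambda\gamma\pi_as+v_a$ and a gain $g_a$. Eliminating the $v_a$ gives, for any $p>0$,

$$
g_a+(1-p)s_a^2=\gamma s\sum_{a'}\pi_{a'}s_{a'}-\lambda\gamma^2H_\pi s^2+\lambda\gamma\pi_as\,s_a-ps_a^2. \tag{1}
$$

Let $\mu$ be a distribution whose support contains that of $\pi$. Sums weighted by $\mu$ run over its support. Averaging (1) and maximizing over each $s_a$, we get

$$
\begin{aligned}
\sum_a\mu_a\big[g_a+(1-p)s_a^2\big]
&=\sum_a\mu_a\Big[\gamma s\Big(\frac{\pi_a}{\mu_a}+\lambda\pi_a\Big)s_a-ps_a^2\Big]-\lambda\gamma^2H_\pi s^2\\
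&\le\gamma^2\Big(\frac{G(\pi,\mu)}{4p}-\lambda H_\pi\Big)s^2,
\end{aligned}\tag{2}
$$

where

$$
G(\pi,\mu)=\sum_a\mu_a\Big(\frac{\pi_a}{\mu_a}+\lambda\pi_a\Big)^2 .
$$

Equality holds in (2) when $s_a=\gamma s(\pi_a/\mu_a+\lambda\pi_a)/(2p)$.

The behavior enters the bound only through $G$, so we minimize $G$. For $\nu\ge0$ define

$$
\rho_a(\nu)=\sqrt{\nu+\lambda^2\pi_a^2},\qquad
\Gamma_\pi(\nu)=2\sum_a\pi_a\rho_a(\nu)+2\lambda H_\pi-\nu .
$$

Expanding the squares gives

$$
G(\pi,\mu)-\Gamma_\pi(\nu)=\sum_a\mu_a\Big(\frac{\pi_a}{\mu_a}-\rho_a(\nu)\Big)^2. \tag{3}
$$

The sum $\sum_{a:\pi_a>0}\pi_a/\rho_a(\nu)$ decreases strictly in $\nu$. Its limit at $0$ is at least $1$, and its value at $1$ is at most $1$. It therefore equals $1$ at a unique $\nu_\pi\in[0,1]$. We set

$$
\boxed{\ \mu^*_a=\frac{\pi_a}{\sqrt{\nu_\pi+\lambda^2\pi_a^2}}\ } \tag{4}
$$

with $\mu_a^*=0$ when $\pi_a=0$. By (3), $\mu^*$ is the unique minimizer of $G(\pi,\cdot)$, and

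$$
G_\pi:=\min_\mu G(\pi,\mu)=\max_{\nu\ge0}\Gamma_\pi(\nu). \tag{5}
$$

We will use the bounds

$$
1\le\sum_{a:\pi_a>0}\frac{\pi_a^2}{\mu_a^*}\le G_\pi\le G(\pi,\pi)\le4,\qquad G(\pi,\mu)\ge4\lambda H_\pi. \tag{6}
$$

The first is Cauchy–Schwarz, and the last follows from $(1+\lambda\mu_a)^2\ge4\lambda\mu_a$.

The behavior policy $\mu^*$ applies (4) at every state. It does not depend on $\gamma$, the transitions, the rewards or the features.

Finally, define

$$
T_\pi(p)=1+\lambda\gamma^2H_\pi-\frac{\gamma^2G_\pi}{4p},\qquad
\boxed{\ \kappa=\max_{p>0}\ \inf_{\pi\in\mathcal P}\big(T_\pi(p)-p\big)\ } \tag{7}
$$

The maximum exists because, by (6), the infimum is a finite concave function of $p$ that tends to $-\infty$ at $0$ and at $\infty$.

### 1.3 Convergence result

We make the following assumptions.

- **Assumption 1**: Under $\pi$, the chain has a single recurrent class, which is aperiodic. The same then holds under $\mu^*$, which has the same support.
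- **Assumption 2**: $M$ is nonsingular under $\mu^*$.
- **Assumption 3**: The step sizes are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Proposition 1.** *Suppose $\kappa>0$. On any $\mathcal P$-problem, with behavior $\mu^*$ and under Assumptions 1–3,*

$$
\theta^TA\theta\le-\frac\kappa4\,\theta^TM\theta\qquad\text{for all }\theta .
$$

*Tree backup converges almost surely to $\theta^*=-A^{-1}b$, and in the norm weighted by $D^{\mu^*}$,*

$$
\|\Phi\theta^*-Q^\pi\|\le\Big(1+\frac6\kappa\Big)\min_\theta\|\Phi\theta-Q^\pi\| .
$$

**Proof.** Let $p$ attain the maximum in (7). Conditionally on the history up to $x_t$, (2) bounds the mean of $g_t+(1-p)s_t^2$ by $(1-p-\kappa)s_{t-1}^2$. Taking stationary expectations gives

$$
\theta^TA\theta\le-\kappa\|s\|^2,\qquad\text{where }\|s\|^2=\mathbb E[s_t^2]. \tag{8}
$$

Since $v_t=s_t-\lambda\gamma\pi(a_t|x_t)s_{t-1}$, we have $\|v\|\le2\|s\|$. This proves the first claim.

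For convergence we use Prop. 4.8 of [10]. It states that $\theta_{t+1}=\theta_t+\alpha_t(A(X_t)\theta_t+b(X_t))$ converges almost surely to $-A^{-1}b$ under Assumption 3, provided that:

- $X_t$ is a Markov process with an invariant law, under which $A(X_t)$ and $b(X_t)$ have means $A$ and $b$;
- $A$ is negative definite, and $A(\cdot)$ and $b(\cdot)$ are bounded;
- the means of $A(X_t)$ and $b(X_t)$ given $X_0$ approach $A$ and $b$ at a uniform geometric rate.

Take $X_t=(x_t,a_t,x_{t+1},e_t)$. The traces are bounded by $\max\|\phi\|/(1-\lambda\gamma)$. Dropping their terms from before time $t/2$ changes them by a geometrically small amount, and the law of the chain after time $t/2$ is geometrically close to stationarity. So all three conditions hold.

For the error bound, write $\Phi\theta^*-Q^\pi=v+q$, with $v$ in the span of the features and $q$ orthogonal to it. Then $\|q\|$ is the best approximation error. Let $s_t$ be the trace of $v$. The equation $A\theta^*+b=0$ and the Bellman equation for $Q^\pi$ give

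$$
\mathbb E\big[s_t(\gamma\bar v_{t+1}-v_t)\big]+\mathbb E\big[s_t(\gamma\bar q_{t+1}-q_t)\big]=0 .
$$

By Cauchy–Schwarz and (6), $\mathbb E[\bar q_t^{\,2}]\le4\|q\|^2$. Hence (8) gives $\kappa\|s\|^2\le3\|s\|\|q\|$, and so $\|v\|\le6\|q\|/\kappa$. ∎

## 2 Divergence under every behavior policy

The rule $\mu^*$ uses very little information. Another behavior could know the MDP and the features, remember the past, and watch the current weights. We now show that none of this helps in the worst case.

### 2.1 Definition

We use one feature, so that $v=\phi$ and $s_t=e_t$. The aim is to give all actions exactly the same total gain.

A **block** is a finite deterministic tree of states, with all paths of the same length. Each state has a target distribution in $\mathcal P$ and a feature value for each action. The block has **index** $p$ if, when it is entered with trace $1$, every sequence of actions collects total gain $1-p$ and leaves with trace $0$.

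If we multiply its features by $s$ and enter with trace $s$, every sequence collects $(1-p)s^2$ and still leaves with trace $0$.

A single state with features $v_a=-\lambda\gamma\pi_a$ is a block of index $1+\lambda\gamma^2H_\pi\in[1,2]$. Larger blocks are built one level at a time.

**Lemma.** *Suppose there is a block of index $p>0$, and let $\pi\in\mathcal P$. For every $p'\ge T_\pi(p)$, there is a block of index $p'$ with one more level.*

**Proof.** Take $\nu\ge0$ and a new first state with target $\pi$. For every action, including those with $\pi_a=0$, set

$$
s_a=\frac{\gamma\,(\rho_a(\nu)+\lambda\pi_a)}{2p},\qquad v_a=s_a-\lambda\gamma\pi_a .
$$

Action $a$ leads to a copy of the given block with features multiplied by $s_a$. The total gain of any path starting with $a$ is then the left side of (1), with $s=1$. On the right side of (1), the only terms involving $a$ are

$$
\lambda\gamma\pi_as_a-ps_a^2=\frac{\gamma^2}{4p}\big(\lambda^2\pi_a^2-\rho_a(\nu)^2\big)=-\frac{\gamma^2\nu}{4p}.
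$$

Their sum is the same for all actions. The new tree is therefore a block of index

$$
1+\lambda\gamma^2H_\pi-\frac{\gamma^2\,\Gamma_\pi(\nu)}{4p}.
$$

This is continuous in $\nu$, equals $T_\pi(p)$ at $\nu=\nu_\pi$, and tends to $+\infty$ with $\nu$. So it takes the value $p'$. ∎

### 2.2 Divergence result

**Proposition 2.** *Suppose $\kappa<0$. There are an integer $N\le4+4/|\kappa|$ and $\mathcal P$-problems $\mathcal M_\beta$, $\beta\in[-1,1]$, with one feature bounded uniformly in $\beta$, that have the following properties.*

1. *Under every stationary behavior, the chain has a single aperiodic recurrent class, $M>0$, and $A=\beta/(N+\frac12)$.*
2. *Run Tree backup on $\mathcal M_1$ from its initial state, with zero rewards and $\theta_0\ne0$. Let the step sizes be positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\alpha_0$ below a constant depending on the problem. Then $|\theta_t|\to\infty$ along every sequence of actions and transitions.*
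3. *There are rewards in $\{0,1\}$ for which $b=1/(N+\frac12)$ under every stationary behavior. For $\beta=0$, the equation $A\theta+b=0$ has no solution. As $\beta\to0$, the error $\|\Phi\theta^*-Q^\pi\|_{D^\mu}$ tends to infinity uniformly in $\mu$, while the best approximation error stays at most $1/(1-\gamma)$.*

**Proof.** Let $\delta=|\kappa|/2$. By (7), for every $p>0$ some $\pi\in\mathcal P$ has $T_\pi(p)\le p-\delta$. Start from a one-state block and apply the Lemma as follows.

- Lower the index by $\delta$ until it lies in $(0,\delta]$. This takes at most $2/\delta$ levels.
- Now some $\pi$ has $T_\pi(p)\le0$, so one more level gives index $\gamma^2/12$.
- By (6), $T_\pi(\gamma^2/12)\le2-3=-1$, so one more level gives index $-\beta$.

Only the last choice of $\nu$ depends on $\beta$. It stays bounded for $|\beta|\le1$, since $\Gamma_\pi(\nu)\to-\infty$. So the features stay bounded too.

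Add an initial state, the root, where every action has feature $1$ and leads into this block. A pass through the root and the block takes $N\le4+2/\delta$ steps. Afterwards the process returns to the root, either directly or through one state with zero features, each with probability $\frac12$. The added states have any target in $\mathcal P$.

A cycle that starts with trace $0$ gains $-1$ at the root and $1+\beta$ in the block, and ends with trace $0$. Put $h_t=e_t(\gamma\bar\phi_{t+1}-\phi_t)$. Since the trace vanishes at both ends of a cycle,

$$
\sum_{\text{cycle}}h_t=\sum_{\text{cycle}}g_t=\beta\qquad\text{for every sequence of actions.} \tag{9}
$$

*Part 1.* The return time to the root is $N$ or $N+1$, with equal probabilities. Thus the chain is aperiodic and the root has stationary mass $1/(N+\frac12)$. This gives $M>0$, and (9) gives $A$.

*Part 2.* We have $\theta_{t+1}=(1+\alpha_th_t)\theta_t$, with $|h_t|\le B$ for a constant $B$. Let $c=1/(N+1)$. By (9), the partial sums of $h_t-c$ are bounded below by a constant $-B'$. Summation by parts gives $\sum_{t<n}\alpha_t(h_t-c)\ge-B'\alpha_0$.

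Suppose $\alpha_0\le\min\{1/(2B),\,c/(2B^2)\}$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get

$$
\log\frac{|\theta_n|}{|\theta_0|}\ \ge\ \sum_{t<n}\alpha_t\Big(h_t-\frac c2\Big)\ \ge\ \frac c2\sum_{t<n}\alpha_t-B'\alpha_0\ \longrightarrow\ \infty .
$$

*Part 3.* Give reward $1$ at the root and $0$ elsewhere. The trace at the root is $1$, which gives $b$. For $\beta\neq0$, the value predicted at the root is $\theta^*=-1/\beta$. The claims follow because $0\le Q^\pi\le1/(1-\gamma)$ and the mass of the root is fixed. ∎

For off-line updates, applied once per cycle, (9) gives $\theta_{k+1}=(1+\alpha_k)\theta_k$ in Part 2. Divergence then needs only positive step sizes with $\sum\alpha_k=\infty$.

Part 3 limits the gradient correction as well. When $\kappa<0$, no choice of stationary behavior can guarantee the nonsingularity assumed in [1, 2], or a bounded approximation factor for the solution. When $\kappa>0$, Proposition 1 guarantees both.

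### 2.3 Understanding the threshold

**One target distribution.** Let $\mathcal P=\{\pi\}$. Then $\kappa=1+\lambda\gamma^2H_\pi-\gamma\sqrt{G_\pi}$. Define

$$
C(\pi,\mu)=G(\pi,\mu)-4\lambda H_\pi=\sum_{a:\mu_a>0}\frac{\pi_a^2(1-\lambda\mu_a)^2}{\mu_a},
$$

and let $\gamma_c(\mu)$ be the positive solution of

$$
\gamma\sqrt{C(\pi,\mu)}+\lambda\gamma^2H_\pi=1. \tag{10}
$$

Since $(1+\lambda\gamma^2H_\pi)^2-\gamma^2G=(1-\lambda\gamma^2H_\pi)^2-\gamma^2C$, the sign of $\kappa$ is that of $\gamma_c(\mu^*)-\gamma$.

**Proposition 3.** *Let $\mathcal P=\{\pi\}$.*

1. *Let the behavior use at every state a fixed distribution $\mu$ whose support contains that of $\pi$. If $\gamma<\gamma_c(\mu)$, then $A$ is negative definite on every $\mathcal P$-problem with $M$ nonsingular. If $\gamma>\gamma_c(\mu)$, some $\mathcal P$-problem with one feature has $A>0$.*
2. *If $\lambda>0$ and $\pi$ is not uniform on its support, then $\gamma_c(\pi)<\gamma_c(\mu^*)<1$.*
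3. *If $\lambda=1$ and $\pi=(1-\varepsilon,\varepsilon)$, then as $\varepsilon\to0$,*

$$
\mu^*_2\sim2^{-1/3}\varepsilon^{2/3},\qquad
1-\gamma_c(\mu^*)\sim\frac{\sqrt3}{2^{4/3}}\,\varepsilon^{2/3},\qquad
1-\gamma_c(\pi)\sim\frac12\,\varepsilon^{1/2}.
$$

**Proof.** *Part 1.* Replace $G_\pi$ by $G(\pi,\mu)$ in (7). The proof of (8) is unchanged and gives the first claim.

For the second claim, require of a block of index $p$ only that it leave with trace $0$ and have *expected* gain *at least* $1-p$ under $\mu$. The equality case of (2) proves the Lemma for this notion. The construction of $\mathcal M_1$ then has expected gain at least $1$ per cycle.

*Part 2.* By (4), $\mu^*\neq\pi$. So $G_\pi<G(\pi,\pi)$, which gives the first inequality.

For the second, take $\nu=1-\lambda^2H_\pi^2>0$. Strict convexity of $y\mapsto\sqrt{\nu+\lambda^2y^2}$ gives $\sum_a\pi_a\rho_a(\nu)>1$. By (5), $G_\pi>(1+\lambda H_\pi)^2$. Thus $\kappa<0$ for $\gamma$ near $1$.

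*Part 3.* For $\mu=(1-\eta,\eta)$,

$$
C(\pi,\mu)=\frac{(1-\varepsilon)^2\eta^2}{1-\eta}+\frac{\varepsilon^2(1-\eta)^2}{\eta}.
$$

On-policy this equals $\varepsilon(1-\varepsilon)$. The minimum therefore tends to $0$, which forces the minimizer $\eta$ to tend to $0$. In that range $C=(1+o(1))(\eta^2+\varepsilon^2/\eta)$. Hence $\eta\sim(\varepsilon^2/2)^{1/3}$ and $C\sim3\cdot2^{-2/3}\varepsilon^{4/3}$.

For both behaviors, $1-H_\pi=O(\varepsilon)=o(\sqrt C)$. So (10) gives $1-\gamma_c\sim\sqrt C/2$. ∎

For example, take $\lambda=1$ and $\pi=(0.99,0.01)$. On-policy sampling is safe up to $\gamma\approx0.961$. Taking the rare action with probability $\mu_2^*\approx0.036$ is safe up to $\gamma\approx0.979$. Beyond that value, one problem defeats all behaviors.

**All targets on $n\ge2$ actions.** Let $\mathcal P$ be the whole simplex. We show that $\kappa$ has the sign of $\gamma_n-\gamma$, where

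$$
\gamma_n^2=1-\frac{\lambda^2(n-1)^2}{4n(n-\lambda^2)}. \tag{11}
$$

We have $G_\pi\le G(\pi,\pi)=1+2\lambda H_\pi+\lambda^2\sum_a\pi_a^3$, and

$$
(n+1)H_\pi-1-n\sum_a\pi_a^3=\sum_{a<a'}(\pi_a-\pi_{a'})^2(1-\pi_a-\pi_{a'})\ge0 .
$$

So $T_\pi(p)$ is at least an affine function of $H_\pi\in[1/n,1]$, with equality for the uniform and deterministic distributions. One of these attains the infimum in (7).

For these two distributions, $l=\lambda H_\pi$ equals $\lambda/n$ or $\lambda$, and $G_\pi=(1+l)^2$. With $u=2p-1$,

$$
4p\,(T_\pi(p)-p)=(1-\gamma^2)(1-u^2)-\gamma^2(l-u)^2 .
$$

For $u\ge1$ and $l=\lambda/n$ this is negative. On $(-1,1)$, both functions $(l-u)/\sqrt{1-u^2}$ decrease. The larger of their absolute values is therefore smallest at the midpoint $u=(\lambda+\lambda/n)/2$, which gives (11).

In particular, with two actions and $\lambda=1$, the problems of Proposition 2 exist for every $\gamma>\sqrt{7/8}$.

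## 3 Choosing the behavior for a given problem

### 3.1 Definition

When $\kappa<0$, some problems can still be stabilized. We show that recognizing them is hard.

Fix rational $\gamma$ and $\lambda$, and a finite set $\mathcal P$ of rational distributions. The input is an episodic $\mathcal P$-problem with an acyclic transition graph, rational data and one feature. We require the feature to be nonzero on some pair that $\pi$ visits with positive probability. The trace is zero at the start of each episode, and the mean coefficient of an episode is

$$
A(\mu)=\mathbb E_\mu\sum_te_t(\gamma\bar\phi_{t+1}-\phi_t)=\mathbb E_\mu\sum_tg_t ,
$$

with $\bar\phi=0$ at termination. The **stabilization problem** asks whether some behavior has $A(\mu)<0$.

We reduce from the **subset-sum game**. Its input is a list of integers $w_0,\dots,w_J$ in binary, not all zero. A player and an opponent alternately choose signs $\sigma_1,\dots,\sigma_J$. With $S_j=w_0+\sum_{i=1}^j\sigma_iw_i$, the player wins if $S_J=0$.

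Deciding whether the player can force a win is PSPACE-complete [11]. In [11] each move selects one of two numbers and the sum must reach a target. Doubling all numbers and centering each pair gives our form. If the player chooses all the signs, we obtain the NP-complete subset-sum problem.

### 3.2 Complexity result

**Proposition 4.** *In this setting, if $\kappa>0$, the answer is always yes. If $\kappa<0$, the stabilization problem is NP-complete for stationary behaviors, and PSPACE-complete for behaviors that may depend on the history of the episode.*

**Proof.** *The case $\kappa>0$.* By (6), $T_\pi(p)-p\le(1-p)(1-\lambda\gamma^2H_\pi/p)$. The maximizer in (7) therefore satisfies $1-p-\kappa\ge0$. Summing (2) over an episode gives $A(\mu^*)\le-\kappa\,\mathbb E\sum_te_t^2<0$.

*Membership.* Each state is visited at most once. So for stationary behaviors, $A(\mu)$ is affine in each $\mu(\cdot|x)$, and its minimum is attained by a deterministic policy. That policy can be evaluated in polynomial time by the matrix formula of Section 1.1, with visit probabilities in $D^\mu$.

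For history-dependent behaviors, a depth-first backward recursion over histories computes the minimum. Its depth and the bit lengths of its numbers are polynomial.

*Two auxiliary trees.* Assume now that $\kappa<0$. The root and block of $\mathcal M_1$ form a fixed tree with gain $1$ on every path from trace $0$. Build it with a rational $\delta\le|\kappa|/2$. Every $\nu$ used then solves an equation $\Gamma_\pi(\nu)=$ a rational number. As $\Gamma_\pi$ is algebraic and strictly concave, the features are fixed algebraic numbers. Scaling and rounding them gives two trees.

- An *offset tree*. Given rationals $y,\eta>0$, we compute in polynomial time a rational tree whose gain from trace $0$ is within $\eta$ of $y$ on every path.
- A *penalty tree*. Fix a rational tree with all gains at least $\frac12$, and multiply its features by $L>0$. When entered with trace $s$, it gains at least $L^2/2-c_0L|s|$ on every path, for a constant $c_0$.

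*The game branch.* If $\lambda=0$, then $\kappa=1-\gamma>0$. If all members of $\mathcal P$ are deterministic, then $\kappa=(1-\gamma)(1-\lambda\gamma)>0$. So $\lambda>0$, and some $\pi\in\mathcal P$ has two positive entries $\pi_1,\pi_2$. We use this target throughout the branch, and put $c=(\lambda\gamma)^2\pi_1\pi_2$.

At the first state, every action has feature $w_0$ and leads to round $1$. Round $j$ has states $y_j$, $y_j^+$ and $y_j^-$.

- All features at $y_j$ are zero.
- In a round of the player, the allowed actions at $y_j$ are $1$ and $2$. They lead to $y_j^+$ and $y_j^-$ respectively.
- In a round of the opponent, only action $1$ is allowed at $y_j$. It leads to $y_j^+$ or $y_j^-$ with equal probabilities.
- The state $y_j^\sigma$ determines the preceding action $i\in\{1,2\}$. Its only allowed action is $i'=3-i$. This action has feature $\sigma c^jw_j$ and leads to the next round, or ends the episode if $j=J$.
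- Every action that is not allowed leads to the penalty tree.

Along allowed actions, the trace after round $j$ is $c^jS_j$, by induction. The gain at $y_j$ is zero. The gain at $y_j^\sigma$ is

$$
\lambda\gamma^2\pi_ic^{j-1}S_{j-1}\big(\bar\phi-\lambda\pi_{i'}\sigma c^jw_j\big)-c^{2j}w_j^2 ,
$$

where $\bar\phi$ is the target mean of the features there. The feature of the disallowed action $i$ is still free, and $\pi_i>0$. We set any further features to zero and choose this one so that the first term equals

$$
2\sigma w_jS_{j-1}=S_j^2-S_{j-1}^2-w_j^2 .
$$

Including the gain $-w_0^2$ at the first state, an episode of allowed actions has total gain

$$
S_J^2-W,\qquad W=\sum_{j=0}^J(1+c^{2j})w_j^2\ge1 .
$$

All traces and gains before entering the penalty tree are at most exponential in the input size. So some $L$ of polynomial bit length makes the total gain of every penalized episode at least $1$.

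If the player has a winning strategy, the expected gain of the branch can be made $-W$. Otherwise, every deterministic behavior is penalized or has $S_J^2\ge1$ for some sequence of the opponent's signs. Its expected gain is then at least $-W+2^{-J}$. Randomized behaviors are mixtures of deterministic ones and obey the same bound.

*The reduction.* Start with equal probabilities in the game branch or in an offset tree with $y=W-2^{-J-1}$ and $\eta=2^{-J-2}$. If the player wins, some behavior has $A(\mu)<0$. Otherwise every behavior has $A(\mu)>0$. This proves PSPACE-hardness.

If all rounds belong to the player, each choice of signs is a stationary policy. The same construction then proves NP-hardness. ∎

## 4 Future work

The case $\kappa=0$ remains open: (8) still makes $A$ negative semidefinite under $\mu^*$, but gives no margin. The trees of Proposition 2 can have exponentially many states in $1/|\kappa|$, and we have not determined the smallest possible size. Finally, $\mu^*$ attains the best worst-case range of stability, but we do not claim that it minimizes the variance or the approximation factor inside that range.

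[1] A. Touati (2017) *Analysis of Tree backup algorithm: Tabular case, Linear Function approximation and gradient correction.*

[2] A. Touati, P.-L. Bacon, D. Precup and P. Vincent (2018) Convergent Tree Backup and Retrace with function approximation. *International Conference on Machine Learning.* arXiv:1705.09322.

[3] D. Precup, R. S. Sutton and S. Singh (2000) Eligibility traces for off-policy policy evaluation. *International Conference on Machine Learning.*

[4] J. N. Tsitsiklis and B. Van Roy (1997) An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42:674–690.

[5] R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare (2016) Safe and efficient off-policy reinforcement learning. *Neural Information Processing Systems.*

[6] A. R. Mahmood, H. Yu and R. S. Sutton (2017) *Multi-step off-policy learning without importance sampling ratios.* arXiv:1702.03006.

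[7] S. Ghiassian, B. Rafiee and R. S. Sutton (2017) *A first empirical study of emphatic temporal difference learning.* arXiv:1705.04185.

[8] J. Z. Kolter (2011) The fixed points of off-policy TD. *Neural Information Processing Systems.*

[9] J. C. Willems (1972) Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Archive for Rational Mechanics and Analysis* 45:352–393.

[10] D. P. Bertsekas and J. N. Tsitsiklis (1996) *Neuro-Dynamic Programming.* Athena Scientific.

[11] J. Fearnley and M. Jurdziński (2015) Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243:26–36.
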